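# Retrospective Spectrum Access: An Elementary Convergence Proof and a Correction for Inertia

Claude

*Autonomous unpublished manuscript*

***Abstract*—The retrospective spectrum access protocol (RSAP) of Iellamo, Chen and Coupechoux lets secondary users choose channels from their own remembered payoffs, exploring with probability $\epsilon$. Its convergence theorem asserts that equilibrium is reached in expected time $O(1/\epsilon)$ and that play concentrates on equilibria as $\epsilon\to0$, both (a) with positive inertia and (b) with one-step memory and no inertia. For payoffs that strictly decrease with channel load, ties allowed, we give an elementary and self-contained proof of the waiting time in both cases and of concentration in case (b). Concentration in case (a) is false: with fixed positive inertia, every channel assignment keeps positive limiting probability. The same short argument gives a corrected statement, in which the limiting probability of being out of equilibrium is at most a constant times $\sum_j\rho_j^{H_j}$, where $\rho_j$ and $H_j$ are the inertia and memory length of user $j$.**

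## I. Introduction

Secondary users (SUs) of a decentralized cognitive radio network have to share the free channels while observing only their own throughput. RSAP [1] does this with a simple rule: an SU returns to the channel that recently paid it best, and occasionally tries a random one. Theorem 3 of [1] claims convergence to a pure Nash equilibrium (PNE), with expected wait $O(1/\epsilon)$, in two cases:

- **(a)** every SU has positive inertia;
- **(b)** every SU has one-step memory and no inertia.

The proof there rests on Ellison's radius and modified coradius theorem [2], the limit theory of perturbed Markov chains [3], and Milchtaich's theorem on congestion games [4].

We use none of these results. In a block of about $1/\epsilon$ iterations, any prescribed exploration is, with probability bounded away from zero, the only one that occurs. This gives the waiting time, and one union bound then gives the long-run behavior. The only fact needed about the game is Proposition 1, which we prove directly for strictly decreasing payoffs. Without payoff ties it reduces to the theorem of Milchtaich already quoted in [1]. With ties it closes a gap in the original argument.

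The theorem cannot be proved exactly as stated, because **its convergence claim in case (a) is false**. An inert SU may stay on a worse channel until it has forgotten the better one. We prove the other three assertions in full, disprove this one, and replace it by a quantitative bound.

Section II reviews earlier work, and Sections III and IV fix the game and the protocol. Section V contains the proof. Section VI gives the counterexample and a repair of the protocol.

## II. Related Work

We know of no proof of the RSAP theorem other than that of [1]. The closest result for another protocol is due to Marden, Young, Arslan and Shamma [5], who analyze experimentation around a baseline action in weakly acyclic games by resistance trees. Our comparison of the time to reach equilibrium with the rate of leaving it is the idea behind Ellison's theorem [2], carried out here by hand. Alós-Ferrer [6] showed that memory and the modeling of inertia can change long-run predictions.

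On the game side, Milchtaich [4] proved that strict improvements can lead from any profile to a PNE. RSAP also accepts switches that leave the payoff unchanged, so we study the sinks of a larger graph; see [7], [8] for sinks as a solution concept. Our proof of Proposition 1 borrows from [4] the chain of displaced players and the count of satisfied players. Ackermann and Röglin [9] describe such chains by overload and underload tokens, assuming no ties. Adjusting caps on a closed set of channels is modeled on price adjustment in multi-item auctions [10]. We have not found Proposition 1, with ties, in the literature.

## III. System Model and Game Formulation

There are $N$ SUs and $C$ channels. A profile $\mathbf s$ assigns a channel $s_j$ to each SU $j$, and the load $n_c$ is the number of SUs on channel $c$. The payoff of SU $j$ is

$$U_j(\mathbf s)=u_j(s_j,n_{s_j}),\qquad u_j(c,n)=\mu_c\,p_j(n).$$

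Here $\mu_c>0$ is the availability of channel $c$, and the success probability $p_j$ is decreasing. We read "decreasing" strictly; Remark 3 shows that this is necessary. Different channels may give equal payoffs. A profile is a PNE if no SU can raise its payoff by changing channel alone.

**Definition 1** (Move and sink). *A move is a change of channel by one SU that does not lower its payoff. A sink is a nonempty set of profiles that no move leaves and whose profiles can all be reached from one another by moves.*

There are $C^N$ profiles, so from any profile fewer than $C^N$ moves suffice to enter a sink.

## IV. Retrospective Spectrum Access Protocol

SU $j$ remembers its channel and payoff in the current iteration and in the $H_j\ge1$ preceding ones. At each iteration, independently of everything else, it acts as follows.

- With probability $\epsilon$ it *explores*, choosing a uniformly random channel.
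- Otherwise, if its best remembered payoff exceeds its current one, it returns to a channel that gave that payoff, unless it is *inert*. Ties among such channels are broken by any fixed rule.
- In all other cases it stays.

We toss the inertia coin at every iteration: SU $j$ is inert with probability $\rho_j$. The two cases of [1] are **(a)** $\rho_j>0$ for all $j$, and **(b)** $H_j=1$ and $\rho_j=0$ for all $j$. One of them is assumed throughout.

Let $H=\max_jH_j$. The state $z(t)=(\mathbf s(t-H),\dots,\mathbf s(t))$ is a finite Markov chain. The artificial initial memories of [1] disappear after $H$ iterations, so we start the clock then. For $\epsilon>0$, any state can follow any other in $H+1$ iterations, so there is a unique stationary distribution $\pi_\epsilon$.

As in [1], $\Omega^*$ is the set of states in which the current profile is a PNE and no SU remembers a higher payoff. Convergence has the meaning it has in the proof in [1], namely stochastic stability: $\pi_\epsilon(\Omega^*)\to1$ as $\epsilon\to0$. Time-varying exploration is treated in Remark 2.

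**Definition 2** (Rest state). *The rest state $[\mathbf s]$ is the state $(\mathbf s,\dots,\mathbf s)$.*

Only an exploration can take the chain out of a rest state. If $\mathbf s$ is a PNE, then $[\mathbf s]\in\Omega^*$.

## V. Convergence Analysis

### A. Sinks of the Game

**Proposition 1.** *Every profile in a sink is a PNE.*

If no SU is ever indifferent to a switch, moves are strict improvements. The proposition is then Milchtaich's theorem that some finite sequence of strict improvements leads from any profile to a PNE [4]. A reader interested only in that case may skip to Section V-B.

*Proof:* Extend each $u_j(c,\cdot)$ to a strictly decreasing function on the nonnegative integers, and fix a sink $S$. A *marked profile* is a profile $\mathbf s\in S$ together with integer caps $M_c\in\{n_c,n_c+1\}$. Channel $c$ is *full* if $n_c=M_c$ and *open* if $n_c=M_c-1$. Put

$$v_j(c)=u_j(c,M_c),\qquad w_j(c)=u_j(c,M_c+1).$$

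Call SU $j$ *settled* if $v_j(s_j)>\max_c w_j(c)$. Choose an *optimal* marked profile: one with the most settled SUs, then the smallest $\sum_cM_c$, then the largest $\Phi=\sum_jv_j(s_j)$.

Draw an arc $a\to b$ between distinct channels if some SU $j$ on $a$ has $v_j(b)\ge v_j(a)$. Consider a simple path whose first channel is full and whose other channels are open. To *shift* along it, let one such SU cross each arc, in order. Each leaves a channel whose load equals its cap and arrives at a load not above the cap, so each crossing is a move. One unit of load passes from the first channel to the last, and no $v_j(s_j)$ falls. Hence a shift preserves optimality.

*Step 1: If SU $j$ has a move from an open channel $a$ to an open channel $b$, then no path leads to $a$ from $b$ or from a full channel.*

Suppose there is such a simple path. We have $v_j(b)\ge u_j(a,M_a-1)>v_j(a)$. Make the move, which fills $b$ and leaves load $M_a-2$ on $a$. Then shift along the path, starting from its last channel that is now full. This does not involve $j$, and it restores the load $M_a-1$ on $a$. The result is a marked profile with the same caps, no fewer settled SUs and larger $\Phi$, a contradiction.

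*Step 2: Every open channel can be reached from a full one.*

Otherwise the unreachable channels contain a strongly connected set $X$ of open channels that no arc enters. Lower the caps on $X$ by one. The profile remains marked and the sum of the caps falls, so it suffices to show that a settled SU $j$ stays settled.

Its value $v_j(s_j)$ does not fall, and $w_j(c)$ changes only for $c\in X$, where it becomes the old $v_j(c)$. We need only consider $c\ne s_j$. If $s_j\notin X$, then $v_j(c)<v_j(s_j)$ because no arc enters $X$. If $s_j\in X$, the new value of $j$ is its actual payoff, while the old $v_j(c)$ is its payoff after switching to $c$. The latter is smaller by Step 1, since a path leads from $c$ to $s_j$.

*Step 3: Every SU is settled.*

Call the channels maximizing $w_j$ the *favorites* of $j$. An SU on a favorite is settled. Suppose SU $k$ is not settled. By Step 2 and a shift ending at its channel, we may assume that this channel is full. Its payoff is then at most $\max_cw_k(c)$, so it has a move to a favorite. Make that move.

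One channel may now be *overfull*, with load one above its cap. A *push* sends an SU from the overfull channel to another channel that is one of its favorites. Pushes are moves. They leave at most one channel overfull and all others full or open, and they keep $k$ and all previously settled SUs settled. By optimality, then, every profile obtained in this way has an overfull channel.

Push until reaching a set $S'$ of profiles that is closed and strongly connected under pushes. Let $X$ be the set of channels that are overfull somewhere in $S'$. Pushes only pass the extra unit of load from one channel to another, so throughout $S'$ each $c\in X$ has load $M_c$ or $M_c+1$.

Fix a profile in $S'$ and an SU $j$ on a channel $x\in X$. We can push until $x$ is first overfull, and $j$ is then still on $x$. If $j$ has a favorite $d\ne x$, it can be pushed there, so $d\in X$. Some later push must be able to bring it back, so $x$ is a favorite too. In either case $x$ is a favorite of $j$, and all favorites of $j$ lie in $X$.

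Now raise the caps on $X$ by one, which makes the fixed profile marked. An SU $j$ on $X$ gets the new value $w_j(s_j)$. This exceeds $w_j(c)$ for $c\notin X$ and exceeds $u_j(c,M_c+2)$ for $c\in X$, so $j$ is settled. Settled SUs outside $X$ stay settled. Thus the number of settled SUs has increased, a contradiction.

*Step 4: Conclusion.*

At an optimal marked profile, no move enters a full channel, by Step 3. No move joins two open channels, by Steps 1 and 2. So every move is a shift along one arc, and it changes $\Phi$ by exactly the mover's gain. By optimality that gain is zero. Hence the profile is a PNE, and every move from it gives another optimal marked profile. Since moves reach all of $S$, every profile in $S$ is a PNE. ∎

### B. Effect of One Exploration

**Lemma 1.** *Without exploration, the chain reaches a rest state almost surely.*

*Proof:* In case (a), it suffices that all SUs be inert $H$ times in a row, which eventually happens.

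In case (b), an SU that stays once remembers only one channel and never switches again. Eventually, therefore, a fixed set of SUs switches back and forth at every iteration, and $\mathbf s(t+1)=\mathbf s(t-1)$. A member of this set would have $U_j(\mathbf s(t-1))>U_j(\mathbf s(t))>U_j(\mathbf s(t+1))$, which is impossible. So the set is empty. ∎

**Lemma 2.** *Suppose that at $[\mathbf s]$ SU $j$ alone explores, producing $\mathbf s'\ne\mathbf s$, and that nobody explores in the next $2H$ iterations. The chain is then at $[\mathbf s']$ if the switch was a move or if $j$ was inert in each of the first $H_j$ of these iterations. Otherwise it is at $[\mathbf s]$.*

*Proof:* Every other SU remembers only one channel, so it stays. If the switch was a move, $j$ remembers nothing better and also stays. If not, $j$ has $H_j$ chances to return before it forgets $U_j(\mathbf s)$, and it takes the first at which it is not inert. After returning, or after forgetting, it stays. Another $H$ iterations make the history constant. ∎

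Let $m=\lceil1/\epsilon\rceil$, and call $m+2H$ consecutive iterations a *block*. Put $\beta=e^{-N}/(2C)$.

**Lemma 3.** *For all sufficiently small $\epsilon$:*

1. *From any state, a block ends at a rest state with probability at least $\beta$.*
2. *From $[\mathbf s]$, a block ends at $[\mathbf s']$ with probability at least $\beta$ if $\mathbf s'=\mathbf s$ or $\mathbf s'$ results from a move. The probability is at least $\beta\rho_j^{H_j}$ if $\mathbf s'$ results from any other switch by SU $j$.*

*Proof:* A block contains no exploration with probability $(1-\epsilon)^{N(m+2H)}\to e^{-N}$. Given this, it ends at rest with probability tending to 1, by Lemma 1 and the finiteness of the state space. This proves the first claim and the case $\mathbf s'=\mathbf s$.

The probability that the block contains exactly one exploration, by a prescribed SU to a prescribed channel and within the first $m$ iterations, is

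$$m\,\frac{\epsilon}{C}\,(1-\epsilon)^{N(m+2H)-1}\longrightarrow 2\beta .$$

Lemma 2 gives the remaining claims. ∎

### C. Main Results

Let $\theta=\sum_j\rho_j^{H_j}$, so that $\theta=0$ in case (b).

**Theorem 1** (Waiting time and convergence). *Assume strictly decreasing payoffs and case (a) or (b). There is a constant $K$, depending only on $N$ and $C$, such that for all sufficiently small $\epsilon>0$:*

1. *From any state, the expected wait until $\Omega^*$ is reached is at most $K/\epsilon$.*
2. *$\pi_\epsilon(\Omega^*)\ge1-K\theta-O(\epsilon)$.*

*In particular, $\pi_\epsilon(\Omega^*)=1-O(\epsilon)$ in case (b).*

*Proof:* Let $R$ be the set of rest states whose profile lies in a sink. By Proposition 1, $R\subseteq\Omega^*$. Let $g(t)$ be the largest probability, over all initial states, of avoiding $R$ at all times $0,\dots,t$.

Use one block to come to rest and at most $C^N-1$ more to make the moves into a sink. By Lemma 3, from any state the chain is in $R$ after $C^N$ blocks with probability at least $\eta=\beta^{C^N}$. With $T=C^N(m+2H)$, this gives $g(t)\le(1-\eta)^{\lfloor t/T\rfloor}$. Hence

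$$\sum_{t\ge0}g(t)\le\frac T\eta\le\frac K\epsilon,\qquad K=\frac{2C^N}{\eta}.\tag{1}$$

This proves the first claim.

Say that an *accident* occurs at time $r$ if some SU $j$ explores at iteration $r-2H$ and either

- another exploration occurs in iterations $r-2H,\dots,r$, or
- $j$ is inert in each of the $H_j$ iterations following its exploration.

This event is determined by time $r$ and has probability at most $q=(2H+1)N^2\epsilon^2+\theta\epsilon$.

No move leaves a sink. So by Lemma 2, an exploration from $R$ that does not produce an accident leaves the chain in $R$ again $2H$ iterations later. Consequently, if $z(t)\notin R$, then either somebody explored in the last $2H$ iterations, or the chain has avoided $R$ ever since the last accident (since time 0 if there was none). The Markov property at the time of that accident, a union bound and (1) give

$$\Pr[z(t)\notin R]\le 2HN\epsilon+g(t)+q\sum_{r=1}^{t}g(t-r)\le g(t)+K\theta+O(\epsilon).$$

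Start the chain from $\pi_\epsilon$ and let $t\to\infty$. ∎

## VI. Performance Limits

The term $K\theta$ cannot be dropped.

**Theorem 2** (Failure of convergence with fixed inertia). *In case (a), for all sufficiently small $\epsilon>0$ and every profile $\mathbf s$,*

$$\pi_\epsilon([\mathbf s])\ge\beta^{N+1}\prod_j\rho_j^{H_j}>0 .$$

*Hence $\pi_\epsilon(\Omega^*)$ stays bounded away from 1 whenever some profile is not a PNE. With strictly decreasing payoffs, this happens in every game with $N,C\ge2$.*

*Proof:* From any state, use one block to come to rest and one block per SU to put it on its channel in $\mathbf s$. By Lemma 3, this succeeds with at least the stated probability. Starting from $\pi_\epsilon$ gives the bound. If $N,C\ge2$, the profile with all SUs on a least available channel is not a PNE. ∎

The smallest example can be solved exactly. Take one SU with $H=1$ and inertia $\rho$, a good channel $G$ and a bad channel $B$. Write states as (previous, current), and let $x$ be the stationary probability of being on $G$. The balance equations are

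$$\pi_\epsilon(G,B)=\tfrac\epsilon2\,x,\qquad \tfrac\epsilon2\,\pi_\epsilon(B,B)=\left(\tfrac\epsilon2+(1-\epsilon)\rho\right)\pi_\epsilon(G,B).$$

They give $1-x=(\epsilon+(1-\epsilon)\rho)\,x$. The SU therefore spends a limiting fraction $\rho/(1+\rho)$ of its time on the bad channel, which also shows that the linear dependence on $\theta$ in Theorem 1 cannot be improved in general.

The error in [1] lies in its Lemma 4, which asserts that one exploration cannot take the chain out of the basin of attraction of $\Omega^*$. Our Lemma 2 shows that it can in case (a).

With ties, that assertion also fails in case (b). Take two SUs, $\mu=(1,\frac12)$, $p_1(1)=p_2(1)=1$, $p_1(2)=\frac12$ and $p_2(2)=\frac14$. Placing SU 1 on channel 2 and SU 2 on channel 1 gives a PNE. SU 1 can move to channel 1 at equal payoff, and the chain then rests at a profile that is not a PNE. This is why Theorem 1 works with sinks rather than with all equilibria.

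**Remark 1** (A repair). Suppose an SU ignores inertia in the iteration right after its own exploration, and let the state record who has just explored. Lemma 1 still holds, and in Lemma 2 every harmful switch is undone at once. The second kind of accident can then be omitted. So Theorem 1 holds with $\theta$ replaced by 0, for all memory lengths and positive inertias.

**Remark 2** (Time-varying exploration). Let $\epsilon(t)\to0$ with $\sum_t\epsilon(t)=\infty$. Redefine a block as a stretch of iterations over which $\epsilon(t)$ sums to between 1 and 2. Since $1-x\ge e^{-2x}$ for small $x\ge0$, the proof of Lemma 3 applies to all late blocks with $\beta=e^{-4N}/(2C)$.

In case (b), consider $kC^N$ blocks ending at time $t$. The chain avoids $R$ throughout them with probability at most $(1-\beta^{C^N})^k$. For fixed $k$, the probability of an accident in them, or of an exploration in the last $2H$ iterations, tends to 0 as $t\to\infty$. Letting $k\to\infty$ gives $\Pr[z(t)\in\Omega^*]\to1$. In case (a), the proof of Theorem 2 gives $\liminf_t\Pr[z(t)=[\mathbf s]]>0$ for every $\mathbf s$.

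Almost sure convergence of sample paths does not hold in general for any schedule with $\epsilon(t)<1$. If $\sum_t\epsilon(t)=\infty$, a single SU with two unequal channels visits the worse one infinitely often, by the Borel–Cantelli lemma. If the sum is finite, a non-equilibrium rest state is never left with positive probability.

**Remark 3** (Nonincreasing payoffs). Lemmas 1–3 use no monotonicity, and the waiting time bound extends to nonincreasing payoffs. Indeed, apply Proposition 1 to $u_j(c,n)-\delta n$. For small $\delta>0$, the moves and PNEs of this game are moves and PNEs of the original one, so moves still lead from any profile to a PNE.

Convergence in case (b) does not extend. Take two SUs and two identical channels, with $p_1$ constant and $p_2$ strictly decreasing. Moves join the four profiles in a cycle, and two of these profiles are not PNEs. By Lemma 3, each of the four rest states has stationary probability at least $\beta^4$.

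## VII. Conclusion

For strictly decreasing payoffs, the analysis of RSAP needs only one property of the game, a block estimate and a union bound. Equilibrium is reached in expected time $O(1/\epsilon)$ in both cases of [1]. With one-step memory and no inertia, the stationary probability of being out of equilibrium is $O(\epsilon)$. With fixed positive inertia it does not vanish unless every profile is an equilibrium, but its limit superior is at most $K\sum_j\rho_j^{H_j}$. Our constant $K$ is very large, and finding its true dependence on $N$ and $C$ remains open.

## References

[1] S. Iellamo, L. Chen, and M. Coupechoux. Retrospective Spectrum Access Protocol: A Payoff-based Learning Algorithm for Cognitive Radio Networks. In *Proc. IEEE International Conference on Communications (ICC)*, 2014.

[2] G. Ellison. Basins of Attraction, Long-Run Stochastic Stability, and the Speed of Step-by-Step Evolution. *Review of Economic Studies*, 67(1):17–45, 2000.

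[3] H. P. Young. The Evolution of Conventions. *Econometrica*, 61(1):57–84, 1993.

[4] I. Milchtaich. Congestion Games with Player-Specific Payoff Functions. *Games and Economic Behavior*, 13(1):111–124, 1996.

[5] J. R. Marden, H. P. Young, G. Arslan, and J. S. Shamma. Payoff-Based Dynamics for Multiplayer Weakly Acyclic Games. *SIAM Journal on Control and Optimization*, 48(1):373–396, 2009.

[6] C. Alós-Ferrer. Learning, Memory, and Inertia. Working Paper 0003, Department of Economics, University of Vienna, 2000.

[7] M. Goemans, V. Mirrokni, and A. Vetta. Sink Equilibria and Convergence. In *Proc. IEEE Symposium on Foundations of Computer Science (FOCS)*, 2005.

[8] O. Biggar and I. Shames. Preference Graphs: A Combinatorial Tool for Game Theory. arXiv:2502.03546, 2025.

[9] H. Ackermann and H. Röglin. On the Convergence Time of the Best Response Dynamics in Player-specific Congestion Games. arXiv:0805.1130, 2008.

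[10] G. Demange, D. Gale, and M. Sotomayor. Multi-Item Auctions. *Journal of Political Economy*, 94(4):863–872, 1986.
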